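# Random Warping Series Revisited: Uniform Convergence Independent of Time-Series Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Warping Series (RWS) embeds a time series through its Dynamic Time Warping (DTW) distances to $R$ random series of length at most $D$. The known convergence theorem needs $R=\tilde O(L/\epsilon^2)$ features to approximate the associated kernel within $\epsilon$ on all series of length $L$. However, with that many features the embedding takes time quadratic in $L$, and on the domain of all bounded series the theorem gives no finite bound. In this work, we remove the dependence on length. For every distribution of random series, $R=O(D/\epsilon^2)$ features suffice for series of all lengths at once. When the entries are i.i.d. from a regular law, $R=\tilde O(1/\epsilon^3)$ features suffice regardless of both $L$ and $D$, and $\tilde O(\sqrt L/\epsilon^2)$ features also suffice. These bounds extend, up to logarithms of the accuracy and confidence, to Gaussian entries with the unbounded squared cost. The main tool is a concentration inequality for DTW that holds even though one random entry may be aligned with almost the whole input.

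## 1 Introduction

DTW (Berndt and Clifford, 1994) is a standard way to compare time series that differ in speed and length, but it does not directly yield a positive definite kernel. Global alignment kernels (Cuturi et al., 2007) obtain one by summing over alignments, at a cost quadratic in the number and length of the series. Wu et al. (2018a) instead use DTW distances to short random series as features. They bound the required number of features by $\tilde O(d_\epsilon/\epsilon^2)$, where $d_\epsilon$ counts the constant pieces needed to approximate the inputs. However, $d_\epsilon$ can be as large as $L$.

One line of research sharpens the random features analysis of Rahimi and Recht (2007). Sutherland and Schneider (2015) and Sriperumbudur and Szabó (2015) apply chaining to shift-invariant kernels, and Wu et al. (2018b) treat kernels built from a metric. These bounds depend on the dimension of the input space, which here grows with $L$.

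Another line studies the statistical complexity of DTW itself. Brüning et al. (2023) and Conradi et al. (2024) bound the VC dimension of exact and approximate DTW balls. Krivošija et al. (2025) bound the Rademacher complexity of DTW between univariate series of length $L$ by $O(\sqrt{L\log L/R})$, after division by the length. For RWS the supremum is taken over the long series, and all these bounds lead to a number of features at least linear in its length.

In this paper, we give convergence bounds that do not depend on length. We first cover the feature functions rather than the inputs, and obtain $R=O(D/\epsilon^2)$ for every sampling distribution (Theorem 1). We then show that DTW to an i.i.d. series of length $n$ concentrates at scale about $n^{-1/2}$, whatever the input. This cancels the growth of the cover and removes $D$ as well (Theorem 2). Finally, we treat Gaussian entries with squared cost, which violate the boundedness hypothesis of the original theorem (Theorem 3). The concentration proof builds on the martingale and coupling method of Aldous (2016) for monotone hitting times. It also uses a block decomposition of the kind Alexander (1994) applied to longest common subsequences.

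## 2 DTW and the Random Warping Series Kernel

We first fix the setting and then recall the existing guarantee.

**Alignments and Features.** Let $\mathcal X$ be any set of finite nonempty series with values in $[-r,r]$. Except in Section 3.3, the ground cost $\tau:\mathbb R\times[-r,r]\to[0,1]$ is measurable and $\beta$-Lipschitz in its second argument.

Index the rows of a grid by the entries of $\omega$ and its columns by those of $x$. An alignment is a path from $(1,1)$ to $(|\omega|,|x|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$, with no window constraint. It has at most $|\omega|+|x|-1$ cells. The DTW distance $S(\omega,x)$ is the least total ground cost of such a path. We set $S(\emptyset,x)=|x|$.

Let $p$ be a distribution on nonempty series of length at most $D$, and draw $\omega_1,\dots,\omega_R$ independently from $p$. Define
$$
\phi_\omega(x)=\frac{S(\omega,x)}{|x|+D},\qquad k(x,y)=E[\phi_\omega(x)\phi_\omega(y)],\qquad s_R(x,y)=\frac1R\sum_{i=1}^R\phi_{\omega_i}(x)\phi_{\omega_i}(y),
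$$
$$
\Delta_R(\mathcal X)=\sup_{x,y\in\mathcal X}|s_R(x,y)-k(x,y)|.
$$
Wu et al. (2018a) assume that total alignment costs are bounded by $\gamma$, and our normalization makes $\gamma=1$. For unnormalized features on series of length at most $L$, our results hold with error $\gamma^2\epsilon$ for $\gamma=L+D$. This gives the same factor $\gamma^4$ as in their bound.

We use three elementary properties.

- **(P1)** Inserting an entry into $\omega$ increases $S$ by at most $1$. Add one cell to the path.
- **(P2)** Deleting an entry increases $S$ by at most the number of cells in its row of an optimal path. Merge that row with a neighbor.
- **(P3)** $S(uu',zz')\le S(u,z)+S(u',z')$. Concatenate the paths.

All three remain true when the first argument is or becomes empty. For an i.i.d. sequence $\xi$, write $\xi_{i:j}=(\xi_i,\dots,\xi_j)$. Deleting a uniformly chosen entry and applying (P2) gives
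$$
E\,S(\xi_{1:m},x)\le E\,S(\xi_{1:m+1},x)+1+\frac{|x|}{m+1}.\tag{1}
$$

**The Existing Guarantee.** The minimum shape-preserving length $d_\epsilon$ is the least $d$ such that every $x\in\mathcal X$ is within Euclidean distance $\epsilon$ of a series of the same length with at most $d$ constant runs. With the other parameters fixed, Theorem 1 of Wu et al. (2018a) gives error $\epsilon$ with probability $1-\delta$ for $R$ of order
$$
\frac{d_\epsilon}{\epsilon^2}\log\frac1{\epsilon\delta}.
$$
If $\mathcal X$ contains the series $(r,-r,r,\dots)$ of length $L$, then $d_\epsilon\ge L$ for $\epsilon<r$. On the domain of all series with values in $[-r,r]$, we therefore have $d_\epsilon=\infty$.

## 3 Length-Free Convergence via Covers of the Feature Map

Throughout, $\epsilon,\delta\in(0,1)$ and $d=d_{\epsilon/(8\beta)}$, where **$d=\infty$ is allowed**. The positive constants $c,C$ depend only on $\beta r$ and may change from line to line. Let $\mathcal X_d$ be the set of all series with values in $[-r,r]$ and at most $d$ runs.

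**Proposition 1.** *If $E\Delta_R(\mathcal X_d)\le\epsilon/4$ and $R\ge8\epsilon^{-2}\log(1/\delta)$, then $P[\Delta_R(\mathcal X)>\epsilon]\le\delta$.*

*Proof.* Replace each input by its approximation with at most $d$ runs, clipped to $[-r,r]$. Every feature moves by at most $\epsilon/8$, so $\Delta_R(\mathcal X)\le\Delta_R(\mathcal X_d)+\epsilon/2$. Changing one $\omega_i$ changes $\Delta_R(\mathcal X_d)$ by at most $1/R$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $\epsilon/4$ with probability at most $e^{-R\epsilon^2/8}$. ∎

### 3.1 Convergence for Arbitrary Random Series

**Theorem 1.** *For every distribution $p$, we have $P[\Delta_R(\mathcal X)>\epsilon]\le\delta$ whenever*
$$
R\ge\frac C{\epsilon^2}\Big(\min\{D,d\}+\log\frac1\delta\Big).
$$

*Proof.* By Lemma 1 (Appendix 6.1), the functions $\omega\mapsto\phi_\omega(x)$ with $x\in\mathcal X_d$ have an $\eta$-net in the supremum norm whose log-cardinality satisfies
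$$
H(\eta)\le C\min\Big\{\frac D\eta\log^3\frac2\eta,\ d\log\frac2\eta\Big\}.\tag{2}
$$
Their pairwise products thus have a $2\eta$-net of log-cardinality at most $2H(\eta)$. In particular, the class is separable and our suprema are measurable.

For a class of $[0,1]$-valued functions with supremum-norm covering numbers $N(\eta)$, the expected largest deviation of an $R$-sample mean is at most
$$
CR^{-1/2}\int_0^1\sqrt{1+\log N(\eta)}\,d\eta
$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1). Since $\eta^{-1/2}\log^{3/2}(2/\eta)$ is integrable, we get $E\Delta_R(\mathcal X_d)\le C\sqrt{\min\{D,d\}/R}$. Apply Proposition 1. ∎

For constant $D$, the regime for which RWS was designed, $O(\epsilon^{-2}\log(2/\delta))$ features therefore serve all lengths simultaneously. The exponent of $\epsilon$ is optimal, by the central limit theorem applied to any one pair whose feature product has positive variance.

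### 3.2 Convergence for Independent Entries

The RWS algorithm draws the length uniformly from $\{D_{\min},\dots,D\}$ and then draws the entries independently from a law $\nu$. We call this *standard sampling*. To remove $D$ from the bound, we ask that every entry can be approximately replaced by a fresh draw.

**Definition 1.** *The law $\nu$ is $\Lambda$-regular, for $\Lambda\ge1$, if for $\nu$-almost every $w$ and all $t\in(0,1]$,*
$$
\nu\big\{w':\ \tau(w',v)\le\tau(w,v)+t\ \text{ for all }v\in[-r,r]\big\}\ge t/\Lambda.
$$

A law on a finite alphabet is regular, with $\Lambda$ the reciprocal of its smallest atom. As a second example, let $\tau$ be a nondecreasing $\beta$-Lipschitz function of $|w-v|$, and let $\nu$ have density at least $b$ on $[-r,r]$. Then $\Lambda=\max\{\beta,1/r\}/b$ works. Indeed, clipping $w$ to $[-r,r]$ does not increase its costs, and any $w'$ within $t/\beta$ of the clipped value qualifies.

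**Theorem 2.** *Under standard sampling from a $\Lambda$-regular law, we have $P[\Delta_R(\mathcal X)>\epsilon]\le\delta$ whenever*
$$
R\ge\frac C{\epsilon^2}\Big(\Lambda\min\Big\{\frac1\epsilon,\ 1+\frac dD\Big\}\log^6\frac{2\Lambda}\epsilon+\log\frac1\delta\Big).
$$

*Proof.* Put $\eta=\epsilon/64$ and $J=\log(2\Lambda/\epsilon)$. Restricting $x,y$ to the net in (2) changes $\Delta_R(\mathcal X_d)$ by at most $4\eta$. For a pair in the net, write $F=\phi_\omega(x)\phi_\omega(y)$ and $n=|\omega|$, and split
$$
F-EF=(F-E[F\mid n])+(E[F\mid n]-EF).\tag{3}
$$

We begin with the second term. By (P1), the function $n\mapsto E[F\mid n]$ increases by at most $2/D$ per step. It takes values in $[0,1]$, so its total variation is at most $5$. Summation by parts bounds the absolute sample mean of this term, for all pairs at once, by five times the Kolmogorov distance between the empirical and true laws of $n$. That distance exceeds $t$ with probability at most $2e^{-2Rt^2}$ (Massart, 1990). Hence the second term contributes at most $10/\sqrt R$ in expectation.

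For the first term, Lemma 3 (Appendix 6.3) gives, for $t\in(0,1]$,
$$
P\big[\,|\phi_\omega(x)-E[\phi_\omega(x)\mid n]|>t\ \big|\ n\big]\le2\exp\Big(-\frac{cnt^2}{\Lambda\log^2(2\Lambda/t)}\Big).\tag{4}
$$
Set
$$
Y=F-E[\phi_\omega(x)\mid n]\,E[\phi_\omega(y)\mid n],\qquad Y'=Y\,\mathbf 1\{|Y|>\eta,\ n>\eta D\}.
$$
The quantity $|Y|$ is at most $1$ and at most the sum of the two feature deviations. So (4) yields
$$
P[\,|Y'|>t\mid n]\le4e^{-cnt^2/(\Lambda J^2)}\qquad\text{for all }t>0.
$$
Conditionally on $n$, the variable $Y'-E[Y'\mid n]$ is therefore sub-Gaussian with variance proxy $C\Lambda J^2/\max\{n,\eta D\}$. It differs from the first term of (3) by at most $2\eta+2\cdot\mathbf 1\{n\le\eta D\}$.

The length $n$ stochastically dominates the uniform law on $[0,D]$. Thus
$$
P[n\le\eta D]\le\eta,\qquad E\frac1{\max\{n,\eta D\}}\le\frac{1+\log(1/\eta)}D.
$$
Condition on all $R$ lengths, apply the sub-Gaussian maximal inequality to the at most $e^{2H(\eta)}$ pairs, and average over the lengths using Jensen's inequality. We obtain
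$$
E\Delta_R(\mathcal X_d)\le8\eta+\frac{10}{\sqrt R}+C\sqrt{\frac{\Lambda J^3(1+H(\eta))}{DR}}.
$$
By (2), $(1+H(\eta))/D\le CJ^3\min\{1/\epsilon,d/D\}$. The right side is therefore at most $\epsilon/4$ for the stated $R$, and Proposition 1 applies. ∎

Theorem 2 shows that $\tilde O(\epsilon^{-3})$ features suffice whatever the lengths of the inputs and of the random series. Moreover, $\min\{D,1+d/D\}\le1+\sqrt d$. The two theorems together therefore replace the factor $d$ in the original bound by $\sqrt d$, for every $D$.

### 3.3 Convergence for Gaussian Series

The squared cost is unbounded under Gaussian sampling. Bounding it through the largest entry would bring back a factor depending on $D$, so we compare it with two bounded costs instead.

**Theorem 3.** *Let $\tau(w,v)=(w-v)^2$, use standard sampling from $N(0,\sigma^2)$, and let the series in $\mathcal X$ have length at most $L\le\infty$. There is a constant $C_{r,\sigma}$ such that $P[\Delta_R(\mathcal X)>\epsilon]\le\delta$ whenever*
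$$
R\ge\frac{C_{r,\sigma}}{\epsilon^2}\min\Big\{D,\ 1+\frac LD,\ \frac1\epsilon\Big\}\log^{12}\frac2{\epsilon\delta}.
$$

*Proof.* Let $K\ge r+1$ and $\Gamma=(K+r)^2$, and call $w$ *large* if $|w|>K$. Define $\tau^-$ by clipping $w$ to $[-K,K]$. Define $\tau^+$ to equal $\Gamma$ for large $w$ and $\tau$ otherwise. Superscripts $\pm$ refer to these costs.

Both $\tau^\pm/\Gamma$ take values in $[0,1]$ and are $(1/r)$-Lipschitz in $v$. They are also $(1/r)$-Lipschitz in $w\in[-r,r]$, and do not increase when $w$ is clipped to $[-r,r]$. The argument after Definition 1 thus gives regularity with $\Lambda=1/(rb)$, where $b$ is the Gaussian density at $r$.

Let $\pi$ be the probability that an entry is large, let $\pi_0$ be the probability of $[r,r+1]$, and put $t=\sqrt{\pi/\pi_0}$. We take $K$ large enough that $t\le1$, which also gives $\pi\le1/2$.

*Comparing the features.* For $\omega=\xi_{1:n}$, put
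$$
c_j=(|\xi_j|+r)^2\mathbf 1\{\xi_j\text{ is large}\},\qquad Y=\Big(\frac1D+\mathbf 1\{\text{all entries are large}\}\Big)\sum_{j\le n}c_j.
$$
We claim that $\phi^-\le\phi\le\phi^++Y$. The first inequality follows from $\tau^-\le\tau$. For the second, suppose some entry is not large. In an optimal path for $\tau^+$, merge the large rows successively into adjacent rows that are not large. This does not increase the cost, and reinserting the large entries costs at most $\sum_jc_j$ under $\tau$. If all entries are large, then $\phi\le\max_jc_j$. This proves the claim. Also,
$$
E[Y^2\mid n]\le2(1+n^2\pi^{n-1})Ec_1^2\le7Ec_1^2.
$$

*Comparing the means.* Read an i.i.d. sequence $\xi$ and copy its entries into a sequence $\zeta$. After copying a large entry, skip the following entries up to and including the first one of the same sign with modulus in $[r,r+1]$. Then $\zeta$ is again i.i.d. Gaussian. The number $X$ of skipped entries belonging to $\zeta_{1:n}$ has mean $n\pi/\pi_0$, so $P[X>tn]\le t$.

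Let $m=\lfloor tn\rfloor$. If $X\le m$, then $\xi_{1:n+m}$ has a subsequence of length $n$ whose $\tau^+$ costs are entrywise at most the $\tau^-$ costs of $\zeta_{1:n}$. By (P1),
$$
E\,S^+(\xi_{1:n+m},x)\le E\,S^-(\zeta_{1:n},x)+\Gamma m+t\Gamma(|x|+2n).
$$
By (1), returning to length $n$ costs at most $t\Gamma(|x|+n)$. Hence $E[\phi^+-\phi^-]\le4\Gamma t$ for every $x$. Since $0\le\phi^-\le\phi^+\le\Gamma$, it follows that $k^+-k^-\le8\Gamma^2t$.

*Combining the bounds.* With $W=2\Gamma Y+Y^2$, we have shown
$$
\Delta_R\le\max\{\Delta_R^+,\Delta_R^-\}+8\Gamma^2t+\max\Big\{EW,\ \frac1R\sum_iW_i\Big\}.
$$
Choose $K=C_{r,\sigma}\sqrt{\log(2/(\epsilon\delta))}$. Gaussian tails give $8\Gamma^2t\le\epsilon/3$ and $EW\le\epsilon\delta/9$. By Markov's inequality, the last term exceeds $\epsilon/3$ with probability at most $\delta/3$. Finally, apply Theorem 1 or 2 to each of $\tau^\pm/\Gamma$, with accuracy $\epsilon/(3\Gamma^2)$ and failure probability $\delta/3$. Since $d\le L$ and $\Gamma\le C_{r,\sigma}\log(2/(\epsilon\delta))$, the stated $R$ suffices. ∎

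## 4 Comparing Convergence Bounds

**Setup.** Table 1 lists sufficient numbers of features for fixed $r,\beta,\Lambda,\sigma$ and $\delta$. The notation $\tilde O$ hides only powers of $\log(1/\epsilon)$.

*Table 1: Features sufficient for uniform error $\epsilon$.*

| Result | Random series | All series of length $\le L$ | All lengths |
|---|---|---|---|
| Wu et al. (2018a) | general | $\tilde O(L/\epsilon^2)$ | no finite bound |
| Theorem 1 | general | $O(\min\{D,L\}/\epsilon^2)$ | $O(D/\epsilon^2)$ |
| Theorems 1–3 | regular or Gaussian, any $D$ | $\tilde O(\min\{\sqrt L,1/\epsilon\}/\epsilon^2)$ | $\tilde O(1/\epsilon^3)$ |

**Results.** Embedding one series takes time $O(RDL)$. For constant $D$, the earlier guarantee thus requires time $\tilde O(L^2/\epsilon^2)$, whereas Theorem 1 requires $O(L/\epsilon^2)$. RWS therefore has linear running time and uniform accuracy at the same time. At the other extreme, when $D$ is comparable to $L$, Theorem 2 gives the near-optimal bound $\tilde O(\epsilon^{-2})$.

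## 5 Conclusions and Future Work

We have shown that the number of random warping series needed for uniform kernel approximation is bounded independently of the input length. Under standard sampling from a regular law, it is also bounded independently of the length of the random series. Two questions remain open: i) the best exponent of $1/\epsilon$ that is uniform in both lengths, which we place between $2$ and $3$; and ii) whether the factor $\Lambda$, which for Gaussian entries grows roughly like $e^{r^2/(2\sigma^2)}$, can be removed.

## 6 Appendix

### 6.1 Proof of Lemma 1

**Lemma 1 (Cover of the feature map).** *For $\eta\in(0,1]$ and $1\le d\le\infty$, the set $\mathcal X_d$ contains an $\eta$-net for the pseudometric $\sup_{1\le|\omega|\le D}|\phi_\omega(x)-\phi_\omega(x')|$ whose log-cardinality satisfies (2).*

*Proof.* We assign a record to each series so that series with equal records are within $C\eta$ of each other. Choosing one series per record and rescaling $\eta$ then gives the net.

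Let $J=\lceil\log_2((2+2\beta r)/\eta)\rceil$. Divide $[-r,r]$ into $2^J$ equal bins and round all values to the midpoints $v_1<\dots<v_{2^J}$. This changes each feature by at most $\eta$ and creates no new runs. Call $x$ *short* if $|x|\le D/\eta$ and *long* otherwise, and record which case holds.

View a long $x$ as a step function on $[0,1)$ with steps of width $1/|x|$. For $\omega=(w_1,\dots,w_n)$, set
$$
\psi_\omega(x)=\min_{0=t_0\le\dots\le t_n=1}\ \sum_{j=1}^n\int_{t_{j-1}}^{t_j}\tau(w_j,x(t))\,dt.
$$
Keeping one cell per column of an optimal path shows that $|x|\psi_\omega(x)\le S(\omega,x)$. Conversely, round the optimal $t_j$ down to multiples of $1/|x|$, which changes the objective by at most $n/|x|$. The entries with nonempty intervals define an alignment, and (P1) restores the others. Thus $S(\omega,x)\le|x|\psi_\omega(x)+2n$. For long series we conclude that
$$
|\phi_\omega(x)-\psi_\omega(x)|\le2\eta.\tag{5}
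$$

*The bound in terms of $D$.* Record a short series in full. There are at most $2\cdot2^{JD/\eta}$ possibilities.

For a long series we use dyadic counters, as in range-counting sketches (Cormode and Muthukrishnan, 2005). For each dyadic interval $I$ of the $2^J$ levels, let $U_I(t)$ be the measure of $\{s<t:x(s)\in I\}$. Put $m=\lceil DJ/\eta\rceil$ and record $\lfloor mU_I(i/m)\rfloor$ for all $I$ and all $0\le i\le m$.

At a fixed dyadic depth, the increments of these integers in $i$ form a nonnegative vector with at most $m2^J$ coordinates and sum at most $m$. The number of records is therefore at most
$$
\binom{m2^J+m}{m}^{J+1}\le e^{CmJ^2}\le e^{CDJ^3/\eta}.
$$

If two series have the same record, their functions $U_I$ differ by at most $1/m$ at the grid points, and hence by at most $2/m$ everywhere. For $l\ge2$, the set $\{v_l,\dots,v_{2^J}\}$ is a disjoint union of at most $J$ dyadic intervals. Its occupation functions $U_{\ge l}$ thus differ by at most $2J/m$. Now
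$$
\int_0^t\tau(w,x(s))\,ds=t\,\tau(w,v_1)+\sum_{l\ge2}\big(\tau(w,v_l)-\tau(w,v_{l-1})\big)U_{\ge l}(t),
$$
and the absolute values of the coefficients in the sum add up to at most $2\beta r$. So these integrals differ by at most $4\beta rJ/m$. Consequently the values of $\psi_\omega$ differ by at most $8\beta rDJ/m\le8\beta r\eta$, and (5) applies.

*The bound in terms of $d<\infty$.* Record the number of runs and their values, for which there are at most $d\,2^{Jd}$ possibilities.

For a long series, also record which interval of a grid of width $\eta/d$ contains each breakpoint. The breakpoints are ordered, so there are at most $(C/\eta)^d$ possibilities. Step functions with equal records agree outside a set of measure $\eta$, and (5) again applies.

For a short series with run lengths $n_i$, put $g=\lceil\eta D/d\rceil$ and record the integers $\lceil n_i/g\rceil$. Their sum is at most $d+d/\eta^2$, so there are at most $(C/\eta^2)^d$ possibilities. Duplicating at most $d(g-1)\le\eta D$ entries turns the series into the one with run lengths $g\lceil n_i/g\rceil$, which depends only on the record. Each duplication increases $S$ by an amount in $[0,1]$, as one sees by adding a cell or merging two equal columns. It therefore changes $\phi_\omega$ by at most $1/D$, and series with equal records are within $2\eta$. ∎

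### 6.2 Proof of Lemma 2

A single entry of $\omega$ can change $\phi_\omega(x)$ by a constant, so the bounded differences inequality does not give (4). We study instead how many entries are needed to reach a given cost.

Let $\xi$ be i.i.d. from a $\Lambda$-regular law, with natural filtration $(\mathcal F_j)$. Fix integers $a\ge1$ and $\ell\ge\max\{3,\Lambda\}$, and put
$$
G(u,z)=\frac{S(u,z)}a-2|u|,\qquad\theta=\frac1{16\sqrt{\Lambda\ell}}.
$$
By (P1), *inserting any entry anywhere in $u$ lowers $G(u,z)$ by at least $1$.*

**Lemma 2 (Hitting times).** *Let $1\le|z|\le a\ell$ and $\lambda\in\mathbb R$. Define*
$$
T_u=\min\{m\ge0:G(u\,\xi_{1:m},z)\le\lambda\},\qquad h(u)=ET_u,\qquad T=T_\emptyset.
$$
*Then, for $\nu$-almost every $w$ and all $u$,*
$$
0\le h(u)-h(uw)\le\frac1{4\theta}.\tag{6}
$$
*Moreover,*
$$
Ee^{\pm\theta(T-ET)}\le\exp\Big(1+\frac{ET}{32\ell}\Big).\tag{7}
$$

*Proof.* The insertion property shows that each $T_u$ is bounded and that $h(uw)\le h(u)$.

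Break ties between optimal paths lexicographically. Let $1+V$ be the number of cells in the row of the displayed entry $w$ in the optimal path between $uw\,\xi_{1:T_{uw}}$ and $z$. Put $\rho=\rho(u,w)=EV/a$, so that $\rho\le\ell$.

Fix $t\in(0,1]$. Starting from $u$, wait for an entry $w'$ with $\tau(w',\cdot)\le\tau(w,\cdot)+t$. This takes at most $\Lambda/t$ draws on average. The later draws form a fresh i.i.d. sequence. Read them until they would have brought $uw$ to level $\lambda$, which takes $h(uw)$ draws on average.

Replacing $w$ by $w'$ raises $G$ by at most $t(1+V)/a$, and the entries drawn before $w'$ only lower it. So $\lceil t(1+V)/a\rceil\le2+tV/a$ further draws reach level $\lambda$. Hence
$$
h(u)-h(uw)\le\Lambda/t+2+t\rho.
$$
Taking $t=1$ if $\rho\le\Lambda$, and $t=\sqrt{\Lambda/\rho}$ otherwise, gives
$$
h(u)-h(uw)\le4\max\{\Lambda,\sqrt{\Lambda\rho}\}\le4\sqrt{\Lambda\ell},\tag{8}
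$$
which proves (6).

Following Aldous (2016), consider the decrements $Z_j=h(\xi_{1:j-1})-h(\xi_{1:j})\ge0$. They vanish for $j>T$ and satisfy
$$
\sum_jZ_j=ET,\qquad E[Z_j\mid\mathcal F_{j-1}]=\mathbf 1\{j\le T\}.
$$
Their worst-case size is too large for our purpose, so we charge their squares to the columns of $z$.

For $j\le T$, let $1+V_j$ be the number of cells in row $j$ of the optimal path between $\xi_{1:T}$ and $z$. For $j>T$, let $V_j=0$. Then $\sum_jV_j\le|z|\le a\ell$. Put $\rho_j=E[V_j\mid\mathcal F_j]/a$ and $A=\sum_j\rho_j$. On $\{j\le T\}$ we have $\rho_j=\rho(\xi_{1:j-1},\xi_j)$. Thus (8) gives $Z_j^2\le4\Lambda Z_j+16\Lambda\rho_j$, and so
$$
\sum_jZ_j^2\le4\Lambda\,ET+16\Lambda A.\tag{9}
$$
For every $i$ we have $E[\sum_{j\ge i}\rho_j\mid\mathcal F_i]\le\ell$. Conditioning successively, as in Khas'minskii's lemma, yields
$$
EA^q\le q!\,E\sum_{j_1\le\dots\le j_q}\rho_{j_1}\cdots\rho_{j_q}\le q!\,\ell^q.
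$$
In particular, $Ee^{A/(4\ell)}\le4/3$.

Let $s=\pm2\theta$, so that $|sZ_j|\le1/2$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$,
$$
E\big[e^{sZ_j-s^2Z_j^2}\mid\mathcal F_{j-1}\big]\le e^{s\mathbf 1\{j\le T\}}.
$$
Iterating gives $E\exp\big(s(ET-T)-s^2\sum_jZ_j^2\big)\le1$. By the Cauchy–Schwarz inequality and (9),
$$
Ee^{\pm\theta(ET-T)}\le\Big(Ee^{4\theta^2\sum_jZ_j^2}\Big)^{1/2}\le e^{ET/(32\ell)}\Big(Ee^{A/(4\ell)}\Big)^{1/2}.
$$
This proves (7). ∎

### 6.3 Proof of Lemma 3

**Lemma 3 (Concentration of DTW).** *Let $\xi$ be i.i.d. from a $\Lambda$-regular law. There is an absolute constant $c>0$ such that, for every series $x$, every $n\ge1$ and every $t\in(0,1]$,*
$$
P\big[\,|S(\xi_{1:n},x)-E\,S(\xi_{1:n},x)|>t(|x|+n)\big]\le2\exp\Big(-\frac{cnt^2}{\Lambda\log^2(2\Lambda/t)}\Big).
$$

*Proof.* All constants in this proof are absolute. Take $a=\lceil|x|/n\rceil$, so that $|x|\le an\le|x|+n$. For now, let $\ell$ be any integer with $\max\{3,\Lambda\}\le\ell\le n$. Write
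$$
G_m=G(\xi_{1:m},x),\qquad Q=\frac n\ell\log\ell,\qquad\kappa=\lceil C_0Q/\theta\rceil,
$$
where $C_0\ge1$ is sufficiently large. We first prove a sharp threshold: for $1\le m\le n$ and $\lambda\in\mathbb R$,
$$
P[G_m\le\lambda]\ge e^{-Q}\quad\Longrightarrow\quad P[G_{m+\kappa}\le\lambda]\ge1-e^{-Q}.\tag{10}
$$

*Step 1: skeletons.* Cut $x$ into consecutive nonempty blocks $z_1,\dots,z_B$ of length at most $a\ell$, where $B\le2n/\ell\le2Q$. A *skeleton* is a list of integer triples $(i_b,j_b,\lambda_b)_{b\le B}$ that satisfies the following conditions, with $m_b=j_b-i_b$:
$$
i_1=1,\qquad j_B=m,\qquad m_b\ge0,\qquad i_{b+1}\in\{j_b,j_b+1\},
$$
$$
-2(m_b+1)\le\lambda_b\le\ell,\qquad\sum_b\lambda_b\le\lambda+B.
$$
Note that $\sum_bm_b\le m\le\sum_b(m_b+1)$. The indices can be chosen in at most
$$
2^B\binom{m+B}B\le(2\ell)^Be^{(m+B)/\ell}
$$
ways. Given the indices, the levels can be chosen in at most $\prod_b(\ell+2m_b+3)\le(2\ell)^Be^{m/\ell}$ ways. So there are at most $e^{CQ}$ skeletons.

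For a fixed skeleton, let $h_b$ and $T_b$ be the objects of Lemma 2 for $(z_b,\lambda_b)$, and define
$$
\mathcal A_b=\{h_b(\xi_{i_b:j_b-1})\le1/(4\theta)\}.
$$
These events involve disjoint sets of entries, so they are independent.

Suppose that $G_m\le\lambda$. Let $i_b,\dots,j_b$ be the rows that an optimal path visits in block $b$, and set $\lambda_b=\lceil G(\xi_{i_b:j_b},z_b)\rceil$. These levels lie in the allowed range, because $-2|u|\le G(u,z_b)\le G(\emptyset,z_b)\le\ell$. Restricting the path to the blocks shows that $\sum_b\lambda_b\le G_m+B$. We have thus obtained a skeleton. Since $h_b(\xi_{i_b:j_b})=0$, inequality (6) shows that all its events $\mathcal A_b$ occur, almost surely.

Under the hypothesis of (10), some fixed skeleton therefore satisfies
$$
\prod_bP[\mathcal A_b]\ge e^{-CQ}.\tag{11}
$$

*Step 2: this skeleton has a small expected hitting time.* Given the first $m_b$ draws $u$, the conditional mean of $T_b$ is at most $m_b+h_b(u)$. Jensen's inequality gives
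$$
Ee^{-\theta T_b}\ge P[\mathcal A_b]\,e^{-\theta m_b-1/4}.
$$
Put $M=\sum_bET_b$. Multiplying over $b$ and using (7) and (11), we find
$$
\theta M\le\theta m+CQ+\frac M{32\ell}.
$$
Since $\ell\ge\Lambda$, we have $1/(32\ell)\le\theta/2$, and hence $M\le2m+CQ/\theta$. Using also $m/\ell\le Q$, we conclude that
$$
\frac M{32\ell}\le CQ,\qquad\theta M\le\theta m+CQ.\tag{12}
$$

*Step 3: reaching the levels in turn.* Read $\xi$ until level $\lambda_1$ is reached for $z_1$. Use the following entries to reach level $\lambda_2$ for $z_2$, and so on. The total number $N$ of entries read is a sum of independent copies of $T_1,\dots,T_B$. By (P3), $G_N\le\lambda+B$, and hence $G_{N+B}\le\lambda$. Markov's inequality, (7) and (12) give
$$
P[N+B>m+\kappa]\le\exp\Big(-\theta(m+\kappa-B)+\theta M+B+\frac M{32\ell}\Big)\le e^{-\theta\kappa+CQ}\le e^{-Q}.
$$
This proves (10).

*Step 4: from the threshold to concentration.* Let $\mu_m=EG_m$. We claim that
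$$
P[\,|G_n-\mu_n|>7\kappa]\le2e^{-Q}.\tag{13}
$$
We have $-2m\le G_m\le n-m$, so the claim is trivial if $\kappa>n/2$. Assume that $\kappa\le n/2$. Then each of $G_{n\pm\kappa}$ ranges over an interval of length at most $3n$, and $3ne^{-Q}\le3n/\ell\le\kappa$. Moreover, (1) gives
$$
\mu_m-\mu_{m+1}\le5\qquad\text{for }m\ge n/2.\tag{14}
$$

Suppose that $P[G_n\le\mu_n-7\kappa]\ge e^{-Q}$. Then (10) with $m=n$ yields $\mu_{n+\kappa}\le\mu_n-6\kappa$, contradicting (14).

Suppose instead that $P[G_n>\mu_n+7\kappa]>e^{-Q}$. The contrapositive of (10) with $m=n-\kappa$ yields $P[G_{n-\kappa}\le\mu_n+7\kappa]<e^{-Q}$. Then $\mu_{n-\kappa}\ge\mu_n+6\kappa$, again contradicting (14). This proves (13).

Finally, the deviation of $S(\xi_{1:n},x)$ from its mean equals $a(G_n-\mu_n)$, and
$$
7a\kappa\le C(|x|+n)\sqrt{\Lambda/\ell}\,\log\ell.
$$
Choose $\ell=\lceil C_1\Lambda t^{-2}\log^2(2\Lambda/t)\rceil$, with $C_1$ large enough that $\ell\ge\max\{3,\Lambda\}$ and the right side is at most $t(|x|+n)$. If $\ell\le n$, then (13) bounds the probability in the lemma by $2e^{-n/(2\ell)}$. If $\ell>n$, the same bound holds because it exceeds $1$. ∎
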